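# How Many Least Squares Approximations Does LASSO Estimation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares approximation (LSA) turns a general LASSO problem into one least squares problem, once the unpenalized fit is available. We ask how many successive least squares fits are needed in all when the dimension $d$ is large. Consider procedures that see the data through finite-precision sums, such as weighted least squares summaries. For logistic LASSO with bounded, nondegenerate predictors and a linear predictor of order $\log n$, the worst-case number of rounds is $d^{1/3}$, up to logarithmic factors. The lower bound allows randomization, covariance output, and polynomially many fits in each round, with the sample size $n$ a larger polynomial in $d$. It also holds for deciding whether one coefficient is zero, for locating a coefficient of the quantile or Huber fit, and for Chebyshev regression within a factor of two. If the procedure also sees every fitted value, and its solver has polynomially small tolerance, we prove a lower bound of order $(d/\log d)^{1/4}$ calls.

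**KEY WORDS:** Distributed Estimation; Iteratively Reweighted Least Squares; LASSO; Least Squares Approximation; Logistic Regression; Lower Bound; Quantile Regression

## 1. INTRODUCTION

Wang and Leng (2007) showed that, for fixed $d$, many LASSO problems can be replaced by a single penalized least squares problem. Their method needs only an unpenalized estimate and its covariance matrix. These summaries are small, which also makes them convenient for distributed data (Zhu, Li, and Wang, 2021). The unpenalized estimate, however, is usually computed by a sequence of weighted least squares fits. How long must that sequence be?

Upper bounds have been studied extensively. For Chebyshev regression at constant accuracy, about $n^{1/3}$ weighted fits suffice (Christiano et al., 2011; Ene and Vladu, 2019). Weights based on leverage scores reduce this to about $d^{1/3}$ (Jambulapati, Liu, and Sidford, 2022; Ene, Nguyen, and Vladu, 2025). The underlying acceleration method also applies to the logistic loss (Carmon et al., 2020).

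The closest lower bounds concern other operations. Nemirovski (1994) treated parallel gradient queries. Carmon et al. (2020) and Adil et al. (2024) treated ball and proximal oracles for general convex functions. Kornowski and Shamir (2024) and Wu and Fang (2026) treated deterministic and randomized matrix–vector products, respectively. A weighted least squares fit is stronger than a gradient or a product, since it removes ill conditioning and can concentrate on any chosen observations. Assadi, Karpov, and Zhang (2019) allowed arbitrary messages for linear programming, but their bound gives at most logarithmically many rounds in $n$.

We prove that the exponent $1/3$ is optimal for all randomized procedures based on summaries of polynomial size, when the sample may be polynomially larger than the summaries. We also prove a bound with exponent $1/4$ for procedures that inspect all fitted values and call an approximate penalized least squares solver. To our knowledge, these are the first lower bounds polynomial in $d$ for randomized least squares reductions at constant accuracy. The lower bounds are our contribution. The matching upper bound adapts known methods to penalties and finite precision.

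Section 2 defines the procedures and Section 3 states the results. Section 4 constructs the hard examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. LEAST SQUARES PROCEDURES

### 2.1. The Model and Notations

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,n$, with design matrix $X$. Given a loss $\mathcal L_n$ and constants $\lambda_j\ge0$, write

$$Q(\beta)=n^{-1}\mathcal L_n(\beta)+\sum_{j=1}^d\lambda_j|\beta_j|. \tag{2.1}$$

The Euclidean norm is $\|\cdot\|$, and TV denotes total variation distance. Procedures may be randomized and may do unlimited computation on what they receive. A procedure *solves* a task if it succeeds with probability at least $2/3$ on every admissible instance.

### 2.2. Summary Procedures

A fit with weights $w_i=w(x_i,y_i)$ and working responses $z_i=z(x_i,y_i)$ is determined by

$$\sum_i w_ix_ix_i^\top,\qquad \sum_i w_iz_ix_i,\qquad \sum_i w_iz_i^2. \tag{2.2}$$

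These sums give the estimate, its covariance matrix, and the entire LASSO path of that quadratic problem. The functions $w$ and $z$ may depend on earlier output, as they do in Fisher scoring and in leverage score reweighting.

More generally, a *summary procedure with budget $B$* chooses in each round an arbitrary function $\phi$ and receives $\sum_i\phi(x_i,y_i)$. The values of $\phi$ are vectors of fixed-point numbers, in a format chosen by the procedure, occupying at most $B$ bits in total. A polynomial budget thus allows polynomially many simultaneous fits (2.2), each with polynomially many digits.

### 2.3. Residual Procedures

A user of least squares software can also examine all $n$ fitted values and choose the next weights from them jointly. A *residual procedure* knows $y$, and in each call submits a positive definite $n\times n$ matrix $W$, a vector $z\in\mathbb R^n$, and a convex penalty $P:\mathbb R^d\to\mathbb R$. For $X$ of full column rank, put $H=X^\top WX$ and

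$$\beta^*=\operatorname{argmin}_\beta\ \tfrac12(z-X\beta)^\top W(z-X\beta)+P(\beta).$$

The solver returns an estimate $\tilde\beta$, the exact vectors $X\tilde\beta$ and $X^\top W(z-X\tilde\beta)$, and a matrix $\hat H$, such that

$$\|H^{1/2}(\tilde\beta-\beta^*)\|\le d^{-K'}\|H^{1/2}\beta^*\|,\qquad (1-d^{-K})H\preceq\hat H\preceq(1+d^{-K})H. \tag{2.3}$$

Here $K$ and $K'$ are fixed positive integers. The procedure must succeed with every solver, possibly randomized, that satisfies (2.3).

## 3. THEORETICAL PROPERTIES

### 3.1. The Tasks

*Case 1 (Logistic Regression).* The observations are independent and identically distributed, with $y_i=\pm1$ and $P(y_i=1\mid x_i)=\{1+\exp(-x_i^\top\beta_0)\}^{-1}$. The loss is $\mathcal L_n(\beta)=\sum_i\log\{1+\exp(-y_ix_i^\top\beta)\}$. We assume that $|x_{ij}|\le d$, that $|x_i^\top\beta_0|\le9\log n$, and that $X^\top X\succeq I$ with probability at least $0.99$. There are two tasks.

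- *Fitting.* Given any $\lambda_j\le n^{-1/4}$, find $\hat\beta$ with $Q(\hat\beta)\le Q(\beta_0)+n^{-1/4}$.
- *Selection.* Decide whether $\beta_{02}=0$. Here we admit only distributions for which BIC, comparing the full model with the model omitting the second predictor, decides correctly with probability at least $0.99$. BIC is computed from the infimum of the loss.

*Case 2 (Quantile and Huber Regression).* The data are fixed and $\mathcal L_n(\beta)=\sum_i\rho(y_i-x_i^\top\beta)$ with $\rho$ convex. Put $S(t,h)=\rho(t+h)+\rho(t-h)-2\rho(t)$, and assume that

$$\text{for every } m \text{ there are } t \text{ and } h>0 \text{ with } S(t,2h)>m\,S(t,h). \tag{3.1}$$

This holds if $\rho$ is affine on some interval but not everywhere: take $t$ inside that interval and the largest $h$ with $S(t,h)=0$. It therefore covers the LAD, quantile, and Huber losses. We are told that, for some $s\in\{0,1\}$, every minimizer has first coordinate within $1/4$ of $s$. The task is to find $s$.

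*Case 3 (Chebyshev Regression).* The data are fixed and $\min_\beta\|y-X\beta\|_\infty\le1$. The task is to find $\hat\beta$ with $\|y-X\hat\beta\|_\infty\le2$.

### 3.2. The Optimal Number of Rounds

**Theorem 1.** *(Lower Bound) There are absolute positive constants $c,C,d_0$ with the following property. For $d\ge d_0$, an integer $B\ge d$, and each task in Cases 1–3, there is a sample size $n\le B^C$ at which every summary procedure with budget $B$ that solves the task needs at least*

$$c\,(d/\log B)^{1/3}-2$$

*rounds.*

The budget enters only through its logarithm. Least squares regression, by contrast, needs the single round (2.2).

*Remark 1.* The proof gives the same bound when the sample is split unfavorably between two sites, each of which broadcasts $B$ arbitrary bits per round. Such messages may include local likelihood fits and their covariance matrices. Some restriction such as (3.1) is needed in Case 2, since a polynomial loss is determined by one round of moments.

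**Theorem 2.** *(Upper Bound) Consider the logistic loss. Let $C_0\ge2$, $R\ge1$, and $0<\eta\le1$. Suppose $|x_{ij}|\le C_0$, $\lambda_j\le C_0$, and $X^\top X\succeq I/C_0$, and put $\ell=\log(ndC_0R/\eta)$. A deterministic summary procedure with budget $O(d^2\ell)$, using only sums of the form (2.2), finds $\hat\beta$ with*

$$Q(\hat\beta)\le\min\{Q(\beta):\|X\beta\|_\infty\le R\}+\eta$$

*in $O\{(dR^2\ell)^{1/3}\ell^2\}$ rounds.*

Taking $R=9\log n$, $C_0=d$, and $\eta=n^{-1/4}$ gives the following.

**Corollary 1.** *Let the budget be a fixed power $d^a$ with $a\ge3$, and let $n$ range up to a sufficiently large fixed power of $d$. The optimal worst-case number of rounds for the fitting task of Case 1 is $d^{1/3}$, up to powers of $\log d$.*

### 3.3. Access to All Fitted Values

A vector of $n$ fitted values is far longer than the summaries in Theorem 1, so that theorem does not cover residual procedures. They require a different construction.

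**Theorem 3.** *(Residual Procedures) For all $K,K'$ there are positive constants $c,C,d_0$ with the following property. For $d\ge d_0$ and each task in Cases 1–3, there is a sample size $n\le d^C$ at which every residual procedure that solves the task needs at least $c\,(d/\log d)^{1/4}$ calls.*

The penalty is an arbitrary convex function, so each call may itself be an adaptive LASSO problem.

## 4. THE HARD EXAMPLES

Both examples are random linear systems $A\gamma\approx b$ with $m\ge d^2$ equations and a hidden bit $s$. The unknown is $\gamma=(\theta,\nu)\in\mathbb R\times\mathbb R^p$, where $p=d-2$. Both include the equations

$$\gamma_j/d\approx0,\qquad j=1,\dots,d-1. \tag{4.1}$$

Call $(A,b,s)$ *good* if all entries of $A$ and $b$ are at most $d-2$ in absolute value and the following hold.

- **(H1)** Some $\gamma_0$ with first coordinate $s$ satisfies $\|b-A\gamma_0\|_\infty\le1$.
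- **(H2)** Every $\gamma=(\theta,\nu)$ with $\|b-A\gamma\|_\infty\le2$ satisfies $|\theta-s|\le1/4$.

In each example, a short chain of equations determines $\theta$ and is hidden among many similar equations. Chains of nearly orthogonal vectors go back to Nemirovski (1994), and telescoping vectors also appear in Kornowski and Shamir (2024).

*Example 1 (A Hidden Path).* Let $T=\lfloor c(d/\log B)^{1/3}\rfloor\ge2$ and $N=2B^4$. Draw independent uniform functions $f_1,\dots,f_T:\mathbb Z_N\to\mathbb Z_N$. Define permutations of $\mathbb Z_N^2$ by the Feistel rule

$$\pi_t(i,j)=(j,\ i+f_t(j)).$$

Put $\omega_0=(0,0)$ and $\omega_t=\pi_t(\omega_{t-1})=(j_{t-1},j_t)$. Let $s$ be the parity of $j_T$. Let $\varepsilon(i,j)$ equal $1$ for odd $j$ and $-1$ for even $j$.

For $0\le t\le T$ and $\omega\in\mathbb Z_N^2$, draw $u_{t,\omega}$ and $v_{t,\omega}$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. With $L=4(2T+3)$, the system consists of (4.1) and

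$$
\begin{aligned}
u_{0,\omega_0}^\top\nu&\approx L,\\
(u_{t,\pi_t(\omega)}-u_{t-1,\omega})^\top\nu&\approx0 &&(1\le t\le T,\ \text{all }\omega),\\
(v_{T,\omega}-\varepsilon(\omega)u_{T,\omega})^\top\nu&\approx0&&(\text{all }\omega),\\
(v_{t,\pi_t(\omega)}-v_{t-1,\omega})^\top\nu&\approx0&&(1\le t\le T,\ \text{all }\omega),\\
v_{0,\omega_0}^\top\nu-2L\theta&\approx-L.
\end{aligned}
$$

The value $L$ travels along the path, acquires the sign $2s-1$, and returns to a known position. The return trip is Bennett's (1973) device from reversible computation. Here $m\le B^9$ for large $d$.

*Example 2 (Hidden Sums of Rows).* Let $q=\lfloor c(d/\log d)^{1/4}\rfloor$, $T=2q+1$, $\sigma=d^{-2}$, and $N=d^{K_1}$ for a fixed integer $K_1\ge2$. Draw a uniform bit $s$ and independent vectors $g_0,\dots,g_T\sim N(0,I_p)$. Put

$$h_t=g_t-g_{t-1}\quad(t\ne q+1),\qquad h_{q+1}=g_{q+1}-(2s-1)g_q.$$

Split $qN$ coordinates into $q$ groups of size $N$. For each $t=1,\dots,T$, independently choose one coordinate uniformly from each group. Let $a_t$ equal $q^{-1/2}$ on the chosen coordinates and zero elsewhere. Define the $qN\times p$ block

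$$G_t=(I-a_ta_t^\top)G_t^\circ+a_t(h_t+\sigma\xi_t)^\top, \tag{4.2}$$

where $G_t^\circ$ and $\xi_t$ have independent standard normal entries. With $L=16T\sqrt q$, the system consists of (4.1) and

$$g_0^\top\nu\approx L,\qquad G_t\nu\approx0\quad(1\le t\le T),\qquad g_T^\top\nu-2L\theta\approx-L.$$

Each link is now spread over $q$ hidden rows, so that $q$ vectors of fitted values cannot locate it.

**Proposition 1.** *For small enough $c$ and large enough $d$, each example is good with probability at least $0.99$. The constants are absolute in Example 1 and depend only on $K_1$ in Example 2.*

Let $A_i^\top$ be the $i$th row of $A$. We turn a system into regression data as follows.

- *Case 1.* Let $n=m^{12}$. For each observation, draw one of the $2m$ vectors $r=(2\pm b_i,\ \mp A_i)$ uniformly and an independent uniform sign $\xi$. Record $(x,y)=(\xi r,\xi)$.
- *Case 2.* With $t,h$ from (3.1), use the $2m$ observations $(x,y)=(\pm hA_i,\ t\pm hb_i)$.
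- *Case 3.* Use $(X,y)=(A,b)$.

Cases 2 and 3 then have $d-1$ predictors. Shifting $d$ by one changes only the constants in the theorems.

**Proposition 2.** *For large $d$, a procedure that solves one of the tasks, when run on the corresponding data, yields a guess of $s$ that is correct with probability greater than $0.6$.*

## 5. CONCLUDING REMARKS

Our lower bounds are worst-case statements. The logistic examples are correctly specified, but their fitted probabilities are close to zero or one, and their sample size is a large power of $d$. They do not conflict with the fixed-dimension theory of Wang and Leng (2007). They show that a guarantee of few rounds requires assumptions beyond correct specification and a logarithmic bound on the linear predictor.

Two gaps remain. For residual procedures, our exponent is $1/4$, while known algorithms have exponent $1/3$. For Case 2, and for logistic regression without a bound on the linear predictor, we have no matching upper bound.

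## APPENDIX

We use two published facts.

**(F1)** The singular values of a $k\times l$ standard normal matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** If $Y,Y'$ are jointly normal standard variables with correlation $r\in[0,1]$, and $f\ge0$, then $Ef(Y)f(Y')\le\{Ef(Y)^{1+r}\}^{2/(1+r)}$ (Nelson, 1973). In particular, if $Ef(Y)=1$ and $f\le M$, then $Ef(Y)f(Y')\le M^{2r}$.

### Proof of Proposition 1

*Example 1.* Take $\theta=s$ and

$$\nu_0=L\sum_{t=0}^T\{u_{t,\omega_t}+(2s-1)v_{t,\omega_t}\}.$$

Assign the nominal value $L$ to each $u_{t,\omega_t}$, the value $(2s-1)L$ to each $v_{t,\omega_t}$, and zero to all other vectors. Since the $\pi_t$ are permutations, these values satisfy the displayed equations exactly.

The inner product of any one vector with $\nu_0$ differs from its nominal value by $L/p$ times a sum of at most $(2T+2)p$ independent signs. By Hoeffding's inequality, all these differences are at most $1/2$, except with probability

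$$2(2T+2)N^2\exp\left\{-\frac{p}{8L^2(2T+2)}\right\}.$$

This is below $0.01$ for small $c$. Also $\|\nu_0\|_\infty\le L(2T+2)/\sqrt p\le d$, so (4.1) has residuals at most one. This proves (H1).

For (H2), combine with signs the $2T+3$ equations along the path and back. The variable $\nu$ cancels, leaving $2L|\theta-s|\le2(2T+3)$. The bound on the entries is immediate.

*Example 2.* Let $\nu_0$ be the shortest vector with $g_t^\top\nu_0=L$ for $t\le q$ and $g_t^\top\nu_0=(2s-1)L$ for $t>q$. Then $h_t^\top\nu_0=0$ for all $t$. By (F1), with probability tending to one,

$$\|\nu_0\|^2\le4L^2(T+1)/p=O(c^4/\log d).$$

Given $s$, the $g_t$, and the $a_t$, each entry of $G_t\nu_0$ is centered normal with variance at most $\|\nu_0\|^2$. There are polynomially many entries, so a union bound gives (H1) for small $c$.

With probability tending to one, the entry bound holds and $\|\xi_t\|\le2\sqrt d$ for all $t$. Suppose $\|b-A\gamma\|_\infty\le2$. Then (4.1) gives $\|\nu\|\le2d^{3/2}$, and hence

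$$|h_t^\top\nu|\le|a_t^\top G_t\nu|+\sigma\|\xi_t\|\|\nu\|\le2\sqrt q+4\le6\sqrt q.$$

Telescoping gives $2L|\theta-s|\le6T\sqrt q+4\le L/2$, which is (H2). ∎

### Proof of Proposition 2

Fix a good system. In Case 3, (H2) recovers $s$ directly. In Case 2, the loss is

$$2m\rho(t)+\sum_iS(t,h|b_i-A_i^\top\gamma|).$$

The function $S(t,\cdot)$ is convex, nondecreasing, and not identically zero on $[0,\infty)$. By (4.1), a minimizer therefore exists. The sum is at most $mS(t,h)<S(t,2h)$ at $\gamma_0$. Thus every minimizer has all residuals below two, and (H2) applies.

In Case 1, put $\beta_0=3(\log n)(1,\gamma_0)$. By (H1), every support vector $r$ has $3\log n\le r^\top\beta_0\le9\log n$. Under the logistic model, all responses therefore equal their signs $\xi$ with probability at least $1-n^{-2}$. Our data are thus within TV distance $n^{-2}$ of a logistic sample.

With probability tending to one, every $r$ occurs at least $n/(4m)$ times. Work on this event. For $\beta=(\alpha,\gamma)$, (4.1) gives

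$$\|X\beta\|^2\ge\frac n{2m}\left(4\alpha^2+\|\alpha b-A\gamma\|^2\right)\ge\|\beta\|^2.$$

If $r^\top\beta\le0$ for some $r$, then $n^{-1}\mathcal L_n(\beta)\ge(\log2)/(4m)$. Otherwise $\alpha>0$ and $\|b-A\gamma/\alpha\|_\infty<2$, so $|\beta_2/\beta_1-s|\le1/4$.

Since $\|\gamma_0\|_1\le d^2\le m$, for large $d$ we have

$$Q(\beta_0)+n^{-1/4}\le n^{-3}+m^{-3}\{36(1+m)\log m+1\}<\frac{\log2}{4m}.$$

A successful fit therefore determines $s$.

For selection, $\beta_{02}=0$ exactly when $s=0$. If $s=0$, both models have loss infimum zero, and BIC prefers the smaller one. If $s=1$, the full model has infimum zero and the smaller one has infimum at least $n(\log2)/(4m)>\log n$. The distribution is thus admissible.

In every case, $s$ is recovered with overall probability at least $0.99\{2/3-o(1)\}>0.6$. ∎

### Proof of Theorem 1

The claim is vacuous if $T<2$. Otherwise use Example 1. Give the odd-indexed functions $f_t$ to one site and the even-indexed ones to another. Make all other randomness public and condition on it. This includes the vectors, the sampled row indices and signs, and the procedure's seed.

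Each observation can be computed by one of the sites. They simulate a round by broadcasting their partial sums, using at most $B(2+\log_2n)\le B^2$ bits each. We show that $T-2$ rounds leave $s$ nearly uniform, following the pointer argument of Nisan and Wigderson (1993).

Recall that $j_t=j_{t-2}+f_t(j_{t-1})$. Let $Z_k$ consist of the messages of the first $k$ rounds together with $j_1,\dots,j_{k+1}$. Each value of $Z_k$ imposes separate conditions on the two inputs, so the inputs are independent given $Z_k$. With $U$ the uniform law on $\mathbb Z_N$, put

$$\delta_k=E\,\mathrm{TV}\{\operatorname{law}(j_{k+2}\mid Z_k),U\}.$$

Then $\delta_0=0$.

Let $1\le k\le T-2$. Let $Y$ consist of $Z_{k-1}$ and the round-$k$ message of the site holding $f_{k+2}$. The rest of $Z_k$ is a function of $Z_{k-1}$ and the other site's input. Conditional independence gives

$$\operatorname{law}(f_{k+2}\mid Z_k)=\operatorname{law}(f_{k+2}\mid Y),\qquad \operatorname{law}(j_{k+1}\mid Y)=\operatorname{law}(j_{k+1}\mid Z_{k-1}).$$

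Put $e(j,Y)=\mathrm{TV}\{\operatorname{law}(f_{k+2}(j)\mid Y),U\}\in[0,1]$. Since $j_k$ is known,

$$\delta_k=E\,e(j_{k+1},Y)\le\delta_{k-1}+\frac1N\sum_jE\,e(j,Y).$$

The entries of $f_{k+2}$ are independent, so their mutual informations with $Y$ sum to at most the entropy of $Y$. That entropy is at most $3TB^2$. By the inequalities of Pinsker and Jensen,

$$\delta_k\le\delta_{k-1}+\{3TB^2/(2N)\}^{1/2}.$$

As $T^3\le B$ and $N=2B^4$, we get $\delta_{T-2}\le B^{-1/2}$. Because $N$ is even, no guess of $s$ succeeds with probability above $1/2+B^{-1/2}$. By Proposition 2, a procedure that solves the task needs at least $T-1$ rounds. ∎

### Proof of Theorem 2

Step 1 uses the leverage score iteration of Cohen et al. (2019). Steps 2 and 3 adapt the ball acceleration of Carmon et al. (2020). The combination follows Jambulapati, Liu, and Sidford (2022). Below, "polynomial" means bounded by a fixed power of $ndC_0R/\eta$.

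*Step 1: a norm.* Put $\omega=1/(2nC_0)$, $k_0=1+\lceil\log n\rceil$, and $w_i^{(0)}=d/n$. For $0\le k<k_0$, obtain $G_k=\sum_iw_i^{(k)}x_ix_i^\top$ with operator norm error at most $\omega/2$. Add $\omega I$ and call the result $H_k$. Then set

$$w_i^{(k+1)}=w_i^{(k)}x_i^\top H_k^{-1}x_i.$$

Since $H_k\succeq G_k$, the weights always sum to at most $d$. Hence $\prod_{k<k_0}x_i^\top H_k^{-1}x_i\le n$, and for each $i$ some factor is at most $e$.

Let $M=\sum_kH_k$, $\langle\beta,\beta'\rangle=\beta^\top M\beta'$, and $|\beta|^2=\langle\beta,\beta\rangle$. Then $|x_i^\top\beta|\le\sqrt e\,|\beta|$, and $M$ and $M^{-1}$ have polynomial norms. Let $\beta^\circ$ attain the minimum in the theorem. Since $\|\beta^\circ\|^2\le C_0nR^2$, we have

$$|\beta^\circ|^2\le D^2,\qquad D^2=2k_0dR^2.$$

Put $\mu=\eta/D^2$, $F(\beta)=Q(\beta)+\mu|\beta|^2/2$, and $\Delta(\beta)=F(\beta)-F(\beta^\circ)$. It suffices to reach $\Delta\le\eta/2$.

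*Step 2: minimizing over a ball.* Let $r=1/10$. Take a center $u$ of polynomial norm, and let $u^*$ minimize $F$ over $|\beta-u|\le r$. On this ball each linear predictor moves by less than $1/6$. The logistic loss satisfies $|\rho'''|\le\rho''$. So the Hessian of the smooth part $f$ of $F$ stays within a factor $e^{1/6}$ of its value at $u$. One round thus gives $\hat H$ with $\nabla^2f\preceq\hat H\preceq2\nabla^2f$ on the ball.

From the current $\beta$, minimize over the ball the quadratic expansion of $f$ with matrix $\hat H$, plus the LASSO penalty. Compute the gradient accurately enough that the model has error at most $\delta$ on the ball. Comparing its minimizer $\beta^+$ with $(\beta+u^*)/2$, and using both Hessian bounds, gives

$$F(\beta^+)-F(u^*)\le\tfrac12\{F(\beta)-F(u^*)\}+2\delta.$$

For polynomial $1/\delta$, after $O(\ell)$ rounds we have $u^+$ with $F(u^+)\le F(u^*)+5\delta$. By strong convexity, $|u^+-u^*|^2\le10\delta/\mu$.

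*Step 3: acceleration.* Put $\tau=(r/D)^{2/3}$ and take $\delta\le\tau\eta/100$. A stage starts from $z=0$ and a point $\beta$ with $\Delta(\beta)\le\bar\Delta$, where $\bar\Delta\ge\eta/2$. Repeat the following $\lceil5/\tau\rceil$ times.

1. Apply Step 2 at $u=(1-\tau)\beta+\tau z$, and evaluate $F(\beta)$ and $F(u^+)$ within $\delta$.
2. If the computed decrease is at least $\tau\bar\Delta/4$, replace $\beta$ by $u^+$.
3. Otherwise replace $z$ by $z-(u-u^+)/\tau$.

Suppose $\Delta(\beta)>\bar\Delta/2$ at the end of the stage, and hence throughout it. Each update of $\beta$ lowers $F$ by at least $\tau\bar\Delta/5$, so there are fewer than $2.5/\tau$ such updates.

At an update of $z$,

$$\Delta(u^*)\ge\Delta(\beta)-\tau\bar\Delta/2\ge(1-\tau)\Delta(\beta)>0.$$

Thus $u^*$ is not a global minimizer. It lies on the boundary of the ball, and $g=\kappa(u-u^*)$ is a subgradient there for some $\kappa>0$. By convexity,

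$$
\begin{aligned}
\tau\langle g,z-\beta^\circ\rangle
&=\langle g,u-u^*\rangle-(1-\tau)\langle g,\beta-u^*\rangle+\tau\langle g,u^*-\beta^\circ\rangle\\
&\ge\kappa r^2+\Delta(u^*)-(1-\tau)\Delta(\beta)\ \ge\ \kappa r^2.
\end{aligned}
$$

An update using $u^*$ would therefore lower $|z-\beta^\circ|^2$ by at least $r^2/\tau^2$. All iterates have polynomial norm, with a bound independent of $\delta$. So for a suitable polynomial $1/\delta$, the actual update lowers it by at least $r^2/(2\tau^2)$. There are then at most $2D^2\tau^2/r^2=2/\tau$ updates of $z$. The total is below $5/\tau$, a contradiction.

Each stage thus halves $\bar\Delta$. Starting from $\beta=0$ and $\bar\Delta=1$, we need $O(\ell)$ stages and $O(D^{2/3}\ell^2)$ rounds. The Hessian, gradient, and loss are each sums of the form (2.2). Their summands have polynomial size and are needed to inverse polynomial accuracy, so $O(\ell)$ bits per entry suffice. ∎

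### A Lemma on One Block

Call $v\mapsto G^\top v$ a *left query* and $w\mapsto Gw$ a *right query*. By Gram–Schmidt, we may take the queries of each kind to be orthonormal.

**Lemma 1.** *Let $\kappa=4\sqrt{\log d}$, fix $K_2$, and fix $h$ with $\|h\|\le d$. An adaptive algorithm makes at most $r=d^{K_2}$ left queries and at most $q$ right queries $w_j$, with $|h^\top w_j|\le\kappa$ always. Compare its transcript when $G$ has law (4.2) with target $h$ to its transcript when $G$ is standard normal. If $K_1$ is large enough in terms of $K_2$, and $d$ is large, the TV distance is at most $d^{-2}$.*

*Proof.* Fix the algorithm's seed. Let $E_0$ refer to a standard normal $G$, and $E_a$ to an independent draw of the hidden vector $a$. Write $\varphi_\sigma$ for the $N(0,\sigma^2I)$ density and $\Pi$ for orthogonal projections. Let $V$ and $U$ be the final spans of the left and right queries. Let $V_j$ be the left span when $w_j$ is asked.

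For a left query $v_i$, let $\zeta_i$ be the component of $G^\top v_i$ orthogonal to the earlier right queries. Under $E_0$ it is conditionally standard normal in that subspace. Put $\zeta^2=\sum_i\|\zeta_i\|^2$. Similarly, complete $\Pi_{V_j^\perp}Gw_j$ with auxiliary normal noise in $V_j$, obtaining a conditionally standard normal $Z_j\in\mathbb R^{qN}$.

*Step 1: an approximate likelihood ratio.* Define

$$f_j(y)=\frac{\varphi_\sigma(y-h^\top w_j)}{\varphi_1(y)},\qquad y_j=a^\top Z_j,\qquad \Lambda_a^\circ=\prod_jf_j(y_j).$$

Each $f_j$ is determined by the past and has standard normal mean one. Its maximum is at most $\sigma^{-1}e^{\kappa^2}=d^{18}$, which we call $M$.

Two independent draws $a,a'$ share $O\sim\mathrm{Bin}(q,1/N)$ coordinates, and $a^\top a'=O/q$. Applying (F2) conditionally to each of the at most $q$ factors gives $E_0\Lambda_a^\circ\Lambda_{a'}^\circ\le M^{2O}$. Hence

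$$E_0(E_a\Lambda_a^\circ-1)^2\le\vartheta,\qquad \vartheta=(1+M^2/N)^q-1. \tag{A.1}$$

Let $E^\circ$ denote expectation under the joint law with density $\Lambda_a^\circ$ relative to $E_0E_a$. Put $\delta=\|\Pi_Va\|$ and $\Gamma=E_a(\Lambda_a^\circ aa^\top)$. The same calculation gives

$$E_0\|\Gamma\|_F^2\le E\{1(O\ge1)M^{2O}\}\le2\vartheta.$$

Therefore

$$E^\circ\delta^2=E_0\operatorname{tr}(\Pi_V\Gamma)\le(2r\vartheta)^{1/2}. \tag{A.2}$$

*Step 2: the exact likelihood ratio.* Given $a$, the law (4.2) has density $\varphi_\sigma(G^\top a-h)/\varphi_1(G^\top a)$ relative to the standard normal law. Let $\Lambda_a$ be the conditional expectation of this density given the transcript.

Under $E_0$, the unobserved part $\Pi_{V^\perp}G\Pi_{U^\perp}$ remains standard normal given the transcript. So $\Pi_{U^\perp}G^\top a$ is conditionally normal, with mean $\mu=\Pi_{U^\perp}G^\top\Pi_Va$ and covariance $(1-\delta^2)I$. Here $\|\mu\|\le\delta\zeta$. When $\delta^2\le1/2$, call its density $\psi$. Then

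$$\Lambda_a=\prod_jf_j(a^\top Gw_j)\cdot E_Y\frac{\psi(Y)}{\varphi_1(Y)},\qquad Y\sim N(\Pi_{U^\perp}h,\sigma^2I)\text{ on }U^\perp.$$

For these $\delta$,

$$\log\frac{\psi(Y)}{\varphi_1(Y)}\ge-\delta^2\|Y\|^2-2\|Y\|\|\mu\|-\|\mu\|^2\ge-\delta(\|Y\|+\zeta)^2.$$

By Jensen's inequality, the last factor of $\Lambda_a$ has logarithm at least $-2\delta(d^2+1+\zeta^2)$.

Next, $v_i^\top Gw_j=\zeta_i^\top w_j$ whenever $v_i$ precedes $w_j$. Thus

$$|a^\top Gw_j-y_j|\le\delta\chi_j,\qquad \chi_j=\zeta+\|\Pi_{V_j}Z_j\|.$$

Also $|(\log f_j)'(y)|\le\sigma^{-2}(|y|+\kappa)$. It follows that $\Lambda_a\ge\Lambda_a^\circ e^{-\delta\Xi}$ when $\delta^2\le1/2$, where

$$\Xi=2(d^2+1+\zeta^2)+\sigma^{-2}\sum_j\chi_j(|y_j|+\chi_j+\kappa).$$

Under $E^\circ$, the $\zeta_i$ remain conditionally standard normal. Given $a$ and the past, $Z_j$ is normal with mean $(h^\top w_j)a$ and covariance at most $I$. Consequently

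$$E^\circ\zeta^2\le rd,\qquad E^\circ\|\Pi_{V_j}Z_j\|^2\le r+\kappa^2,\qquad E^\circ y_j^2\le1+\kappa^2.$$

So $E^\circ\Xi$ is bounded by a power of $d$ that does not depend on $N$.

*Step 3: conclusion.* The TV distance equals $E_0(1-E_a\Lambda_a)_+$, which is at most

$$E_0|1-E_a\Lambda_a^\circ|+E^\circ(1-\Lambda_a/\Lambda_a^\circ)_+\ \le\ \vartheta^{1/2}+2E^\circ\delta^2+(E^\circ\delta\cdot E^\circ\Xi)^{1/2}.$$

Here we used Markov's inequality for the event $\delta^2>1/2$, and $1-e^{-x}\le\sqrt x$ otherwise. By (A.1) and (A.2), the right side is at most $d^{-2}$ for large enough $K_1$. ∎

### Proof of Theorem 3

*Step 1: simulating the solver.* We use an iterative Hessian sketch (Pilanci and Wainwright, 2016). Let $S$ be an $r_0\times n$ matrix with independent $N(0,1/r_0)$ entries, where $r_0$ is a large constant times $d^{2K+1}$. Then

$$\hat H=X^\top W^{1/2}S^\top SW^{1/2}X$$

costs $r_0$ left queries to $X$. By (F1), it satisfies (2.3) except with probability $2e^{-d/2}$.

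Starting from zero, iterate

$$\beta\mapsto\operatorname{argmin}_{\beta'}\ \{X^\top W(X\beta-z)\}^\top\beta'+\tfrac12(\beta'-\beta)^\top\hat H(\beta'-\beta)+P(\beta').$$

This map fixes $\beta^*$. Proximal maps are nonexpansive, so its Lipschitz constant in the $\hat H$ norm is at most $\|I-\hat H^{-1/2}H\hat H^{-1/2}\|\le2/d$. For large $d$, $2K'+1$ iterations give (2.3). Including its returned vectors, a call costs at most $2K'+2$ right queries.

If the sketch fails, let the solver return exact answers. This defines a valid solver, which agrees with the simulation except with exponentially small probability.

Use Example 2, and reveal $g_0$, $g_T$, and the sampled indices and signs. The design has full rank with probability tending to one. A query to $X$ can be answered by one query of the same kind to each block $G_t$. A procedure with at most $q/(2K'+2)$ calls is therefore simulated by at most $d^{2K+2}$ left queries per block and at most $q$ orthonormal right queries $w_j$, common to all blocks. Choose $K_1$ from Lemma 1 and then $c$ from Proposition 1.

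*Step 2: a right query advances by at most one link from each end.* Discard the event that some $\|g_t\|>d/2$, which has exponentially small probability. Define the *depth* of $t$ as $\min(t,T-t)$. Call $w_j$ *bad at $t$* if $t$ has depth at least $j$ and $|g_t^\top w_j|>\kappa/2$. Stop the algorithm before answering its first bad query.

Fix $j$ and an index $t$ of depth at least $j$. We bound the probability that $w_j$ is the first bad query and is bad at $t$. Only blocks $t$ and $t+1$ involve $g_t$. The indices $t-1,t,t+1$ all have depth at least $j-1$. Hence every answered query $w_i$ with $i<j$ satisfies $|h_t^\top w_i|\le\kappa$ and $|h_{t+1}^\top w_i|\le\kappa$.

Condition on $s$, all the vectors $g_0,\dots,g_T$, and the other blocks. Apply Lemma 1 twice to the stopped run, up to the moment $w_j$ is chosen. This replaces blocks $t$ and $t+1$ by standard normal matrices, at a cost of $2d^{-2}$ in probability.

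After this replacement, the $j$th right query of the unstopped algorithm is independent of $g_t$. It is thus bad at $t$ with probability at most $2e^{-\kappa^2/8}=2d^{-2}$. Summing over at most $qT\le d$ pairs $(j,t)$, the probability of any bad query is $O(1/d)$.

*Step 3: the middle link is not reached.* Both $q$ and $q+1$ have depth $q$. Thus every answered right query of the stopped algorithm satisfies $|h_{q+1}^\top w_j|\le\kappa$. By Lemma 1, block $q+1$ can be replaced by a standard normal matrix at a cost of $d^{-2}$.

The bit $s$ enters only through that block, so the transcript is then independent of $s$. The original procedure therefore guesses $s$ with probability at most $1/2+o(1)$. By Proposition 2, solving the task takes more than $q/(2K'+2)$ calls. Finally, $n\le m^{12}$ is polynomial in $d$. ∎
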